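# Nested Homothetically Separable Functions with More Inputs than Observations: Minimax Rates under Bounded Elasticities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $r(x,w)=h[G(x),w]$ be a regression function, where $x$ holds the logarithms of $d$ inputs or prices, $w$ has dimension $d_w$, and $G$ is the logarithm of a linearly homogeneous index. The index is built from nests. Each nest is an increasing, linearly homogeneous function of at most $K$ inputs or lower nests, with elasticities within $\kappa$ of their Cobb-Douglas value. The nests and $h$ are unknown functions with uniform smoothness $p\ge2$, and the nesting tree is unknown and of any depth. Errors are sub-Gaussian. The regressors are bounded and no two normalized inputs differ by more than a factor $R$, but their distribution is otherwise arbitrary. We show that the minimax mean squared error is

$$n^{-2/(2+\gamma^*)+o(1)},\qquad \gamma^*=\max\Big\{2,\ \frac{K-1}{p},\ \frac{d_w+1}{p},\ R^{\kappa/2}\Big\},$$

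when $d$ grows faster than every power of $n$ and $\log\log d=o(\log n/\log\log n)$. The upper bound also holds for all smaller $d$. No sparsity is assumed. When $\gamma^*=2$, the whole nonparametric class has the same minimax exponent as the Cobb-Douglas model. The term $R^{\kappa/2}$ comes from a bound, with sharp exponent, on how far cost shares can move in a tree of any depth.

JEL Codes: C14, C43, C55, D24.

Keywords: Cost Function; Curse of Dimensionality; Elasticity of Substitution; Homothetic Separability; Minimax Rate; Nested CES; Production Function.

## 1 Introduction

Suppose we observe $(Y_i,X_i,W_i)$ for $i=1,\ldots,n$, where $X_i\in\mathbb R^d$ holds the logarithms of $d$ input quantities or prices, each measured relative to a base value. The regression function is homothetically separable if

$$r(x,w)=E(Y\mid X=x,W=w)=h[G(x),w],\qquad G(x)=\log g(e^{x_1},\ldots,e^{x_d}),\tag{1}$$

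with $g$ linearly homogeneous. Lewbel and Linton (2003, 2007) show how to estimate this model nonparametrically. With $p$ derivatives, and under their regularity conditions, $g$ is estimated at the rate $n^{-p/(2p+d-1)}$. Homogeneity thus saves one dimension.

Economists ask much more of homothetic separability. They apply it repeatedly, grouping varieties into products and products into sectors, in order to handle thousands of goods (Gorman 1959; Blackorby, Primont, and Russell 1978). Applied work usually fixes the grouping and gives each group a CES form. This paper asks whether repeated homothetic separability makes estimation possible when the grouping and the functional forms are unknown, every input matters, and $d$ is far larger than $n$.

It does if elasticities and relative inputs are bounded, and we find the exact exponent. Suppose that each nest has at most $K$ arguments, that elasticities within nests lie in $[1-\kappa,1+\kappa]$, and that $\max_jX_j-\min_jX_j\le\log R$. Define

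$$d^\dagger=\max\{K-1,d_w+1\},\qquad \gamma^*=\max\{d^\dagger/p,\ 2,\ R^{\kappa/2}\}.\tag{2}$$

Under the smoothness and sampling conditions given below, for every $\gamma>\gamma^*$ there is an estimator with mean squared error at most

$$(\log nd)^{C\log\log n}\,n^{-2/(2+\gamma)},$$

uniformly over trees, nests and regressor distributions. If $d$ grows faster than every power of $n$, no estimator attains the exponent of any $\gamma<\gamma^*$.

The first term in (2) is the Lewbel-Linton effective dimension of a single nest and link, divided by the smoothness. The second is the cost of estimating a Cobb-Douglas function with many inputs. The third is the cost of depth, and it exceeds the second exactly when $R^\kappa>4$.

For example, take a cost function with no $w$, twice differentiable nests of at most five arguments, and Allen elasticities between 0 and 2 within each nest. If no relative price moves by more than a factor of four from its base value, the root mean squared error is $n^{-1/4+o(1)}$, as it is for Cobb-Douglas. If the factor is nine and $d$ is large enough, the best rate is $n^{-1/5+o(1)}$.

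Rates for compositions of unknown smooth functions are obtained by Horowitz and Mammen (2007), Schmidt-Hieber (2020), and Kohler and Langer (2021), who hold the size of the composition fixed. In the recent bounds of Nagler and Langer (2026) and Huang et al. (2026), the constants still depend on its depth or size. When the size is fixed, only the first term in (2) arises. The second term is familiar from convex aggregation (Juditsky and Nemirovski 2000; Tsybakov 2003).

The closest results with logarithmic dependence on $d$ concern neural networks. Golowich, Rakhlin, and Shamir (2018) and Barron and Klusowski (2018) treat linear layers alternating with a known activation, under bounds on products of weights. Our nests are unknown functions. Moreover, even a known CES nest, written as an exponential, an average and a logarithm, can contribute a factor $R^\kappa$ to a product of layerwise Lipschitz constants. We borrow from Barron and Klusowski the idea of sampling random paths through the network.

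In economics, Perroni and Rutherford (1995) and Menzel (2021) study the approximating power of nested CES functions, and Baqaee and Farhi (2019) give the local response of shares in nested CES economies. Our Theorem 1 is a global bound on this response. Its proof uses a special function from Burkholder's (1984, 1991) theory of martingale transforms. We integrate the resulting inequality along a path, as Gehring and Reich (1966) did for area distortion under quasiconformal maps.

Section 2 defines the model and proves the bound on shares. Section 3 describes the estimator, and Section 4 gives the upper and lower bounds. Section 5 discusses separate recovery of $G$ and $h$, production networks, and limitations. The remaining proofs are in the appendix.

## 2 Nests and Shares

Fix integers $K,p\ge2$ and $d_w\ge0$, and constants $\kappa>0$ and $R>1$. Put $b=\frac12\log R$, and fix $S\ge b$ and $M\ge S+2$. Let $\mathbf 1$ denote a vector of ones.

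ASSUMPTION A1. A *nest* is a twice continuously differentiable function $N$ of at least two and at most $K$ real arguments, with $N(0)=0$ and $N(y+t\mathbf 1)=N(y)+t$. Its *shares* $s_j=\partial N/\partial y_j$ are positive, and

$$\rho_{jl}=-\frac{1}{s_js_l}\frac{\partial^2N}{\partial y_j\partial y_l}\quad\text{satisfies}\quad|\rho_{jl}|\le\kappa\quad\text{for }j\ne l.$$

ASSUMPTION A2. Each nest is $p$ times continuously differentiable, and the partial derivatives of each $\rho_{jl}$ of orders $1,\ldots,p-2$ are bounded by $M$.

The translation property is linear homogeneity written in logarithms, and $N(0)=0$ is a choice of units. For a unit cost function, $1-\rho_{jl}$ is the Allen elasticity of substitution. For a production function it is the Hicks elasticity of complementarity. Assumption A2 adds nothing when $p=2$. Shares may be arbitrarily small.

The shares sum to one. Differentiating in a direction $u$ therefore gives

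$$D_u\log s_j=\sum_{l\neq j}\rho_{jl}s_l(u_j-u_l),\qquad D_u^2N=\sum_{j<l}\rho_{jl}s_js_l(u_j-u_l)^2.\tag{3}$$

A *technology* is a finite rooted tree with a nest $N_v$ at each internal node $v$ and a coordinate of $x$ at each leaf. Coordinates may be repeated or omitted. Write $vj$ for the $j$th child of $v$. Let $G_v(x)$ be the assigned coordinate if $v$ is a leaf, and $N_v(G_{v1}(x),G_{v2}(x),\ldots)$ otherwise. The index $G$ is the value at the root. Each $G_v(x)$ lies between the smallest and the largest leaf value below $v$.

Given $x$, draw a path from the root by moving from $v$ to $vj$ with probability $s_{vj}(G_{v1}(x),G_{v2}(x),\ldots)$. Let $Q_x$ be the distribution of the leaf reached. For a cost function, $Q_x(A)$ is the share of total cost spent on the leaves in $A$.

THEOREM 1. *Let Assumption A1 hold and let $\Gamma>R^{\kappa/2}$. There is a constant $C$, depending only on $\Gamma$, $\kappa$ and $R$, such that*

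$$Q_x(A)\le C\,Q_{x'}(A)^{1/\Gamma}\tag{4}$$

*for every technology, every set of leaves $A$, and all $x,x'$ with $\max_j(x_j-x_j')-\min_j(x_j-x_j')\le\log R$. If $0<\Gamma<R^{\kappa/2}$, no such constant exists, even for trees of CES nests with two arguments.*

PROOF. Let $B(f)=(1-|f|)e^{|f|}$ on $[-1,1]$. Then $B'(f)=-fe^{|f|}$ and $B''(f)=-(1+|f|)e^{|f|}$, so $B''+2\rho B'+\rho^2B\le0$ for $|\rho|\le1$. Hence $(f,z)\mapsto e^zB(f)$ is concave along every line with direction $(1,\rho)$, $|\rho|\le1$.

We first show that, for a positive probability vector $s$, numbers $f_j\in[-1,1]$, and symmetric $a_{jl}\in[-1,1]$,

$$\sum_js_j\exp\Big\{\sum_la_{jl}s_l(f_j-f_l)\Big\}B(f_j)\le B\Big(\sum_js_jf_j\Big).\tag{5}$$

By continuity we may take $s$ rational. Consider a Moran population of $m$ individuals whose type frequencies $\nu$ start at $s$. At each step two individuals are drawn independently and uniformly, and the second adopts the type of the first. Let $F=\sum_j\nu_jf_j$ and start $Z$ at zero. When type $j$ replaces type $l$, $F$ changes by $(f_j-f_l)/m$, and we change $Z$ by $a_{jl}(f_j-f_l)/m$. This move has probability $\nu_j\nu_l$, as does its opposite. By concavity, $e^ZB(F)$ is a nonnegative supermartingale.

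The conditional mean increment of $\nu_jZ$ is $2m^{-2}\sum_la_{jl}\nu_j\nu_l(f_j-f_l)$. That of $\nu_j\nu_l$, for $j\ne l$, is $-2m^{-2}\nu_j\nu_l$. So

$$\nu_jZ+\sum_la_{jl}\nu_j\nu_l(f_j-f_l)$$

is a martingale. One type takes over after a time with finite mean, and it is type $j$ with probability $s_j$. By optional stopping, the mean of the final $Z$, given that $j$ takes over, is $\sum_la_{jl}s_l(f_j-f_l)$. The supermartingale inequality and Jensen's inequality now give (5).

Adding a multiple of $\mathbf 1$ to $x$ changes no share, so assume $x-x'\in[-b,b]^d$. Along $x'+t(x-x')$, let $Q_t$ be the leaf distribution and let $\dot G_v=dG_v/dt$. Then $\dot G_v=\sum_js_{vj}\dot G_{vj}$ and $|\dot G_v|\le b$. By (3), the score $\xi=d\log Q_t(\text{leaf})/dt$ is the sum, over the steps $v\to vj$ of the path, of

$$\sum_{l\ne j}\rho_{vjl}s_{vl}(\dot G_{vj}-\dot G_{vl}).$$

Put $\beta=\kappa b/\log\Gamma<1$. Apply (5) at every node, with $f_j=\beta\dot G_{vj}/b$ and $a_{jl}=\rho_{vjl}/\kappa$. Since $B(\beta)\le B\le1$ on $[-\beta,\beta]$, induction over the tree gives

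$$E_{Q_t}\exp(\xi/\log\Gamma)\le1/B(\beta).$$

For nonempty $A$ let $\phi(t)=-\log[B(\beta)Q_t(A)]$. By Jensen's inequality, $-\phi'(t)=E_{Q_t}(\xi\mid A)\le\phi(t)\log\Gamma$. Hence $\phi(1)\ge\phi(0)/\Gamma$, which gives (4) with $C=1/B(\beta)$. Example 3 below proves the last claim. ■

### 2.1 Short Examples

1. The CES nest is $N(y)=\rho^{-1}\log\sum_j\alpha_je^{\rho y_j}$, with positive weights summing to one. It has $\rho_{jl}=\rho$ and $s_j=\alpha_je^{\rho(y_j-N(y))}$. The limit $\rho=0$ is Cobb-Douglas.

2. A CES function of any number of arguments is a tree of two-argument CES nests with the same $\rho$. So every nested CES function with all $|\rho|\le\kappa$ satisfies A1 and A2 with $K=2$ and any $p$.

3. Let $z=R^{-\kappa/2}$ and $0<\theta<1-z$. A *link* consists of two CES nests. The first has $\rho=\kappa$ and combines a main input with a side input of weight $a_1=\theta/(1-z)$. The second has $\rho=-\kappa$ and combines the result with another side input of weight $a_2=\theta/(1-z+z\theta)$. When all inputs are zero, the main input has share $\pi_0=(1-a_1)(1-a_2)$.

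   Call the link *active* if the main input is $0$ and the side inputs are $-b$ and $b$, in that order. The first nest then has value $\kappa^{-1}\log(1-\theta)$. The second has value $0$, because $(1-a_2)/(1-\theta)+a_2z=1$. The main input has share $\pi_1=\pi_0/(1-\theta)^2$, and

$$\lim_{\theta\to0}\frac{\log\pi_0}{\log\pi_1}=\frac1z=R^{\kappa/2}.\tag{6}$$

   A *chain* consists of $T$ links, the output of each being the main input of the next. Activating all the links leaves the output at zero and raises the share of the innermost input from $\pi_0^T$ to $\pi_1^T$. Taking $\theta$ small and $T$ large contradicts (4) for any $\Gamma<R^{\kappa/2}$.

## 3 Estimation Details

Let

$$\Psi=\{x\in[-S,S]^d:\max_jx_j-\min_jx_j\le\log R\}\times[0,1]^{d_w}.$$

Let $\mathcal F_d$ be the class of functions $h[G(x),w]$ on $\Psi$ with the following two properties. The index $G$ comes from a technology with at most $d$ leaves that satisfies A1 and A2. The link $h$, defined on $[-S,S]\times[0,1]^{d_w}$, is nondecreasing in its first argument and has continuous partial derivatives of orders $0,\ldots,p$ bounded by $M$.

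Fix a sequence $r_1,r_2,\ldots$ in $\mathcal F_d$ that is dense in the uniform norm. Choose $\gamma>\gamma^*$ and set $\delta=n^{-1/(2+\gamma)}$. The estimator is defined as follows.

- Split the sample into its first $n_1=\lfloor n/2\rfloor$ observations and the remaining $n_2$.
- Go through $r_1,r_2,\ldots$ in order. Keep a function if, for each function already kept, the two differ by more than $\delta$ at some regressor value in the first part. This gives a finite set $\mathcal K$.
- Let $\widehat r=\widehat h[\widehat G(\cdot),\cdot]$ minimize over $\mathcal K$ the sum of squared residuals in the second part.

Selection from an empirical net is a standard device; see Rakhlin, Sridharan, and Tsybakov (2017). The difficulty is to show that $\mathcal K$ is small, although the class involves up to $d-1$ unknown nests and all trees on $d$ leaves.

## 4 Minimax Theory

ASSUMPTION B. The observations are independent and identically distributed, with $Y=r(X,W)+\varepsilon$ and $r\in\mathcal F_d$. The distribution $P$ of $(X,W)$ is any distribution on $\Psi$. The error satisfies $E(e^{t\varepsilon}\mid X,W)\le e^{t^2/2}$ for all real $t$.

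Write $\|\cdot\|_P$ for the $L_2(P)$ norm. Let $\mathcal R(n,d)$ be the infimum over estimators $\widetilde r$ of the supremum of $E\|\widetilde r-r\|_P^2$ over all distributions satisfying Assumption B. From here on $n\ge16$ and $d\ge2$. The letters $C$ and $c$ denote positive constants that depend only on $\gamma,K,\kappa,R,p,d_w,S$ and $M$.

THEOREM 2. *Suppose that Assumptions A1, A2 and B hold. For every $\gamma>\gamma^*$, the estimator of Section 3 satisfies*

$$E\|\widehat r-r\|_P^2\le(\log nd)^{C\log\log n}\,n^{-2/(2+\gamma)}.$$

An argument that removes one layer of the tree at a time risks losing a constant factor per layer. We instead regard the values at all nodes as the solution of one system of equations, and approximate that solution by Newton's method. About $\log\log n$ steps suffice, whatever the depth. Each step is an expectation over a random path, so it can be approximated by sampling paths. The same paths must serve for all observations, so we draw them with the base shares and reweight. Theorem 1 determines which moments these weights have, and this is where $R^{\kappa/2}$ enters.

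THEOREM 3. *The minimax risk has the following lower bounds.*

*(a) If $d\ge K$, then $\mathcal R(n,d)\ge c\,n^{-2p/(2p+d^\dagger)}$.*

*(b) If $d\ge\sqrt n$, then $\mathcal R(n,d)\ge c\,n^{-1/2}$.*

*(c) For every $0<\gamma<R^{\kappa/2}$ there is a constant $a$ such that $\mathcal R(n,d)\ge c\,n^{-2/(2+\gamma)}$ whenever $d\ge n^a$.*

*Parts (b) and (c) hold with $h(t,w)=t$, known $P$ and standard normal errors. Part (b) holds for Cobb-Douglas functions. Part (c) holds for nested CES functions whose tree and elasticities are known.*

Letting $\gamma$ approach its limit in the two theorems gives the exponent.

COROLLARY 1. *If $\log d/\log n\to\infty$ and $\log\log d=o(\log n/\log\log n)$, then*

$$\mathcal R(n,d)=n^{-2/(2+\gamma^*)+o(1)}.$$

*If $R^{\kappa/2}\le\max\{2,d^\dagger/p\}$, the first condition on $d$ can be replaced by $d\ge\sqrt n$.*

The exponent tends to zero as $K$ or $R^\kappa$ grows. So none of the bounds on nest size, elasticities and relative inputs can be dropped if a polynomial rate is wanted over this range of $d$. Also, each lower bound uses a single tree. In the setting of Corollary 1, ignorance of the tree therefore costs nothing in the worst-case exponent.

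## 5 Extensions and Conclusions

### 5.1 Recovering the Index and the Link

Under an arbitrary $P$, the functions $G$ and $h$ need not be separately identified. They are recovered when scale varies given the input mix. Write $X=X^\circ+X_1\mathbf 1$, so that $X^\circ$ is the mix and $X_1$ the scale.

COROLLARY 2. *In addition to the assumptions of Theorem 2, suppose that $\partial h(t,w)/\partial t\ge c_0>0$. Suppose also that $(X_1,W)$ has a conditional density given $X^\circ$ that is at least $c_0$ on $[-2b-1,2b+1]\times[0,1]^{d_w}$. Let $\mu=\int(\widehat G-G)\,dP$. Then*

$$\|\widehat G-G-\mu\|_P^2+\int_{[-1,1]\times[0,1]^{d_w}}[\widehat h(t,w)-h(t-\mu,w)]^2\,dt\,dw\le C_0\|\widehat r-r\|_P^2,$$

*where $C_0$ depends only on $c_0$ and $M$. So both components attain the rate of Theorem 2, up to the scale normalization $\mu$.*

PROOF. We use the matching idea of Lewbel and Linton. By homogeneity, $\Delta=\widehat G(X)-G(X)$ depends only on $X^\circ$. Also $|\widehat G(X^\circ)|\le2b$. Let $e(X^\circ)$ be the $L_2$ norm of $\widehat h(t,w)-h(t-\Delta,w)$ on $[-1,1]\times[0,1]^{d_w}$. The substitution $t=X_1+\widehat G(X^\circ)$ gives $c_0\int e^2\,dP\le\|\widehat r-r\|_P^2$.

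For two mixes, with values $\Delta,e$ and $\Delta',e'$, the triangle inequality gives $c_0|\Delta-\Delta'|\le e+e'$. Squaring and integrating over independent mixes bounds the variance of $\Delta$, which is the first term. The square root of the second term is at most $e+\sqrt2M|\Delta-\mu|$ for almost every mix. Square and integrate again. ■

### 5.2 Production Networks

Separability is often violated because several sectors use the same intermediate good. Since leaves may repeat coordinates, our results cover acyclic networks of this kind. Suppose that there are at most $J$ primary inputs, that each sector's log unit cost is a technology with at most $J$ leaves satisfying A1 and A2, and that supply chains have length at most $L$. Substituting suppliers' costs repeatedly gives a tree with at most $J^L$ leaves. Theorem 2 then applies to the cost of the final good, with $\log d$ replaced by $L\log J$.

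### 5.3 Limitations

The upper and lower bounds agree up to a factor $n^{o(1)}$. The constant $a$ in Theorem 3(c) is large, and we do not determine the exponent for every polynomial growth rate of $d$. The estimator establishes what is statistically possible and is not computationally practical. We do not claim that it recovers the tree, and we give no limiting distribution.

## A Appendix

### A.1 Proof of Theorem 2

The proof uses three lemmas, which are given in Section A.3. The loss is bounded, so we may assume that $n$ exceeds a large constant. Fix $q'$ and $\gamma_1$ with $\gamma^*<q'<\gamma_1<\gamma$, and put

$$q=\frac{q'}{q'-1}\in(1,2),\qquad\epsilon=\frac{\gamma-\gamma_1}{2+\gamma},\qquad\ell=\log(nd),\qquad\tau=\frac{n^{-\epsilon/K}}{\ell}.$$

For $\mathcal V\subset\mathbb R^n$, let $\mathcal N(\eta,\mathcal V)$ be its covering number at radius $\eta$ in the maximum norm, and define

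$$\operatorname{ent}(\mathcal V)=\sup_{0<\eta\le1}\eta^{\gamma_1}\log\mathcal N(\eta,\mathcal V).$$

We use the theorem of Kolmogorov and Tikhomirov (1959): a bounded set of $C^p$ functions on a cube in $\mathbb R^k$ has log covering number $O(\eta^{-k/p})$ in the uniform norm. For a bounded set of Lipschitz functions the bound is $O(\eta^{-k})$.

Let $\mathcal N^*$ be the largest covering number, at radius $\delta/2$, of the restriction of $\mathcal F_d$ to $n$ points of $\Psi$. The main task is to prove

$$\log\mathcal N^*\le\ell^{C\log\log n}\,n\delta^2.\tag{7}$$

FROM COVERING TO RISK. We first show that (7) suffices. We have $|\mathcal K|\le\mathcal N^*$, and some member of $\mathcal K$ is within $\delta$ of $r$ on the first part of the sample.

Let $\theta\ge8/n_1$. Consider the event that some $r_j$ is within $\delta$ of $r$ on the first part, while $P(|r_j-r|>2\delta)\ge\theta$. Draw an independent sample of size $n_1$. Given the event, with probability at least $1/2$ the new sample has at least $n_1\theta/2$ points where $|r_j-r|>2\delta$. Some center of a $\delta/2$ cover on the two samples then differs from $r$ by more than $3\delta/2$ at these points, and at no point of the first part. Randomly swapping paired observations between the samples shows that the event has probability at most $2\mathcal N^*2^{-n_1\theta/2}$. Taking $\theta=C\log(n\mathcal N^*)/n$ gives

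$$E\min_{f\in\mathcal K}\|f-r\|_P^2\le4\delta^2+C\log(n\mathcal N^*)/n.\tag{8}$$

Now condition on the first part, and let $\xi_f=(Y-f)^2-(Y-r)^2$. By Assumption B and boundedness,

$$Ee^{-\xi_f/4}\le Ee^{-(f-r)^2/8}\le e^{-c\|f-r\|_P^2}.$$

Hence $\sum_{f\in\mathcal K}\exp\{cn_2\|f-r\|_P^2-\sum_i\xi_{f,i}/4\}$ has mean at most $\mathcal N^*$, where $i$ runs over the second part. Jensen's inequality and the definition of $\widehat r$ give

$$cn_2E\|\widehat r-r\|_P^2\le\log\mathcal N^*+\tfrac14n_2\min_{f\in\mathcal K}\|f-r\|_P^2.$$

Together with (7) and (8), this proves the theorem.

To prove (7), fix $n$ points of $\Psi$. Since $G(x+t\mathbf 1)=G(x)+t$, in covering the values of $G$ we may translate each $x_i$ so that it lies in $[-b,b]^d$.

PATH NOTATION. Fix a technology. Let $\alpha_{vj}=s_{vj}(0)$ be its base shares. Order the children so that $\alpha_{v1}$ is largest, and put $m_v=1-\alpha_{v1}$.

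A *field* $y$ assigns a number to each node, and $y_{v\cdot}$ is the vector of its values at the children of $v$. A *share system* $s$ assigns a positive probability vector to each internal node. Let $E_v^s$ denote expectation over the random path from $v$ with transition probabilities $s$. Sums and products over $u$ run over the internal nodes of this path, including $v$ itself. For nonnegative numbers $a_u$ define

$$[a]_s=\max_vE^s_v\sum_ua_u.$$

By the Markov property, the sum of $a_{u_1}\cdots a_{u_k}$ over weakly ordered $k$-tuples on the path has mean at most $[a]_s^k$. Thus

$$E_v^s\Big(\sum_ua_u\Big)^k\le k!\,[a]_s^k,\qquad E_v^s\prod_u(1+a_u)\le\frac1{1-[a]_s}\quad\text{if }[a]_s<1.\tag{9}$$

Let $L$ be the likelihood ratio of the path under $s$ relative to $\alpha$. Call $s$ *regular* if $E^\alpha_vL^q\le C$ and $E^s_vL^{-q}\le C$ for all $v$. Hölder's inequality and (9) show that, for regular $s$,

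$$c\,[a]_\alpha\le[a]_s\le C\,[a]_\alpha.\tag{10}$$

For a field $e$, let $\operatorname{var}_v(e)=\sum_{j<l}\alpha_{vj}\alpha_{vl}(e_{vj}-e_{vl})^2$, which is the variance of $e_{v\cdot}$ under $\alpha_v$. Define the norm

$$\|e\|=\max_v|e_v|+[\operatorname{var}(e)]_\alpha^{1/2}.$$

This is a discrete form of the BMO norms used for exponential martingales and quadratic backward equations (Kazamaki 1994; Tevzadze 2008).

Let $\Lambda$ be minus the logarithm of the probability of the path under $\alpha$. We have $m_u\le-\log\alpha_{uj}$ for all $j$, and $\alpha_{uj}\le1/2$ for $j\ge2$. Hence

$$\sum_um_u\le\Lambda,\qquad\#\{\text{steps to a child }j\ge2\}\le2\Lambda.\tag{11}$$

The mean of $\Lambda$ under $\alpha$ is the entropy of a distribution on at most $d$ leaves. Also $\operatorname{var}_v(e)\le4m_v\max_u e_u^2$. Therefore

$$[m]_\alpha\le\log d,\qquad\|e\|\le(1+2\sqrt{\log d})\max_v|e_v|.\tag{12}$$

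ROUNDED SHARES. Shares have one derivative fewer than nests, so we round them. For each number of arguments, let $I$ be the cube with sides $[-b-1,b+1]$. By (3), $\log(s_{vj}/\alpha_{vj})$ belongs to the set of $2\kappa$-Lipschitz functions on $I$ that vanish at zero. Fix a $\tau$-net inside this set, with log cardinality at most $C\tau^{-K}$. For $j\ge2$, let $\lambda_{vj}$ be the first element of the net within $\tau$ of $\log(s_{vj}/\alpha_{vj})$. Put

$$\widetilde s_{vj}=\alpha_{vj}e^{\lambda_{vj}}\quad(j\ge2),\qquad\widetilde s_{v1}=1-\sum_{j\ge2}\widetilde s_{vj}.$$

Since $\alpha_{v1}\ge1/K$ and $\tau$ is small, on $I$ we have

$$|\widetilde s_{vj}-s_{vj}|\le C\tau\alpha_{vj}\ \ (j\ge2),\qquad|\widetilde s_{v1}-s_{v1}|\le C\tau m_v,\qquad\frac{s_{vj}}{\alpha_{vj}},\ \frac{\widetilde s_{vj}}{\alpha_{vj}}\in[c,C]\ \ (\text{all }j).\tag{13}$$

Let $o_v(y)=N_v(y)-\widetilde s_v(y)\cdot y$. Let $\Phi$ consist of the following functions on $I$, taken over all nests:

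$$o_v/m_v,\qquad\lambda_{vj}\ \ (j\ge2),\qquad m_v^{-1}\log(\widetilde s_{v1}/\alpha_{v1}).$$

These functions are uniformly bounded and uniformly Lipschitz, and for $\eta\le1$ their log covering number in the uniform norm is at most

$$C\{\eta^{-(K-1)/p}+\tau^{-K}+\log(2/\eta)\}.\tag{14}$$

To see this, note from (3), A2 and induction that the derivatives of $s_{vj}$ up to order $p-1$ are bounded by $Cs_{vj}$. So $(N_v(y)-y_1)/m_v$ is a function of the at most $K-1$ differences $y_j-y_1$, with bounded $C^p$ norm. This gives the first term of (14). Next put $\beta_j=\alpha_{vj}/m_v\in[0,1]$ for $j\ge2$, $\zeta=\sum_{j\ge2}\beta_je^{\lambda_{vj}}$, and $\psi(t)=-t^{-1}\log(1-t)$. Then

$$\frac{o_v}{m_v}=\frac{N_v(y)-y_1}{m_v}-\sum_{j\ge2}\beta_je^{\lambda_{vj}}(y_j-y_1),\qquad\frac1{m_v}\log\frac{\widetilde s_{v1}}{\alpha_{v1}}=\psi(m_v)-\zeta\psi(m_v\zeta).$$

By (13), the arguments of $\psi$ stay in $[0,1-c]$, where $\psi$ is Lipschitz. So the remaining terms depend on at most $K$ net elements and, in a Lipschitz way, on the bounded parameters $m_v$ and $\beta_j$. This gives the other two terms of (14).

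NEWTON STEPS. Fix $x\in[-b,b]^d$. For $t\in[0,1]$, let $G^t$ be the field $(G_v(tx))_v$. Given a field $y$ with values in $[-b-1,b+1]$, evaluate $\widetilde s_v$ and $o_v$ at $y_{v\cdot}$. Define $y^+$ by $y^+=G^t$ at the leaves and

$$y_v^+=N_v(y_{v\cdot})+\widetilde s_v\cdot(y^+_{v\cdot}-y_{v\cdot})=o_v+\widetilde s_v\cdot y^+_{v\cdot}.\tag{15}$$

Let $j(u)$ be the child chosen at $u$. Solving this linear system gives $y_v^+=E_v^\alpha(e^UV)$, where

$$U=\sum_u\log\frac{\widetilde s_{uj(u)}}{\alpha_{uj(u)}},\qquad V=tx_{\rm leaf}+\sum_uo_u.$$

We discard very unlikely paths and define

$$(\mathcal T_ty)_v=E_v^\alpha\big(e^UV\,1\{\Lambda\le(2q'+2)\ell\}\big).\tag{16}$$

By Lemmas 1 and 2, there are constants $e_0\in(0,1]$ and $C_1\ge1$ such that, whenever $z=\|y-G^t\|\le e_0$, the system $\widetilde s$ is regular and

$$\|\mathcal T_ty-G^t\|\le C_1(z^2+n^{-\epsilon/K}z+n^{-1}).\tag{17}$$

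Decrease $e_0$ so that $e_0\le1/(8C_1)$. By Lemma 1 there is a constant integer $k_0$ such that $\|G^t-G^{t'}\|\le e_0/2$ when $|t-t'|\le1/k_0$. Set

$$t_k=\min\{1,k/k_0\},\qquad y^0=0=G^0,\qquad y^{k}=\mathcal T_{t_k}y^{k-1},\qquad z_k=\|y^k-G^{t_k}\|.$$

For large $n$, induction using (17) gives $z_k\le e_0/2$ for all $k$. In particular, every step uses a regular share system.

Now let $k\ge k_0$. As long as $z_k\ge n^{-\epsilon/K}$, we have $3C_1z_{k+1}\le(3C_1z_k)^2$, and $3C_1z_{k_0}<1/2$. So $z_k$ falls below $n^{-\epsilon/K}$ within $C\log\log n$ steps. It then stays below that level, and $z_{k+1}\le2C_1n^{-\epsilon/K}z_k+C_1/n$. After $\lceil K/\epsilon\rceil$ more steps it is at most $C/n$, and it remains so. Hence there is $k^*\le C\log\log n$, the same for all technologies and all $x$, such that

$$|y^{k^*}_{\rm root}(x)-G(x)|\le C/n.\tag{18}$$

COUNTING THE ITERATES. Let $\mathcal Y_k\subset\mathbb R^n$ be the set of vectors $(y^k_{\rm root}(x_i))_{i\le n}$, over all technologies with at most $d$ leaves. The value $y_v^k$ depends only on the subtree at $v$, which is itself such a technology. So $(y^k_v(x_i))_{i\le n}\in\mathcal Y_k$ for every node $v$. This is why the trees never have to be counted.

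Let $\mathcal D_k$ consist of zero, the $d$ vectors $(x_{ij})_{i\le n}$, the vectors obtained by applying a function in $\Phi$ coordinatewise to members of $\mathcal Y_k$, and the negatives of all these. This set is bounded, and (14) gives

$$\operatorname{ent}(\mathcal D_k)\le C\{\operatorname{ent}(\mathcal Y_k)+\tau^{-K}+\log d\}.$$

Lemma 3 with $\mathcal U=\{0\}$ gives $\operatorname{ent}(\operatorname{conv}\mathcal D_k)\le C\ell\operatorname{ent}(\mathcal D_k)$.

Consider (16) with $y=y^k$, at all $n$ points together. Neither the path distribution nor the truncation depends on $i$. By (11), on every retained path the vectors $(U_i)_{i\le n}$ and $(V_i)_{i\le n}$ lie in $C\ell\operatorname{conv}\mathcal D_k$. Set both to zero on discarded paths. Regularity gives $E^\alpha e^{qU_i}\le C$ for each $i$. Scaling a set by $C\ell$ multiplies $\operatorname{ent}$ by at most $(C\ell)^{\gamma_1}$. A second use of Lemma 3 therefore yields

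$$\operatorname{ent}(\mathcal Y_{k+1})\le\ell^{C}\{\operatorname{ent}(\mathcal Y_k)+n^\epsilon\}.$$

Since $\mathcal Y_0=\{0\}$, we obtain $\operatorname{ent}(\mathcal Y_{k^*})\le\ell^{C\log\log n}n^\epsilon$.

By (18), the vectors $(G(x_i))_{i\le n}$ have log covering number at most $\ell^{C\log\log n}n^\epsilon\delta^{-\gamma_1}$ at radius $\delta/(4M)$. The links are $M$-Lipschitz in their first argument, and have log covering number at most $C\delta^{-(d_w+1)/p}$ at radius $\delta/4$. As $n^\epsilon\delta^{-\gamma_1}=n\delta^2$, this proves (7). ■

### A.2 Proof of Theorem 3

Errors are standard normal throughout. We use Assouad's lemma in the following form (Tsybakov 2009, Theorem 2.12). Let $r_\omega$, $\omega\in\{0,1\}^m$, be regression functions such that $\|r_\omega-r_{\omega'}\|_P^2$ equals $\Delta^2$ times the Hamming distance between $\omega$ and $\omega'$. If $n\Delta^2\le C$, then the minimax risk is at least $cm\Delta^2$.

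PART (a). Take $h(t,w)=t$ and the single nest

$$N(y)=K^{-1}\sum_jy_j+\varphi(y_2-y_1,\ldots,y_K-y_1),$$

where $\varphi$ ranges over a small $C^p$ ball of functions supported in $[0,b]^{K-1}$. Assumptions A1 and A2 hold. Let $X_2,\ldots,X_K$ be independent and uniform on $[0,b]$, and let the other coordinates be zero. This is ordinary regression with smoothness $p$ in dimension $K-1$, whose minimax risk is at least $cn^{-2p/(2p+K-1)}$ (Stone 1982). For dimension $d_w+1$, take $G(x)=x_1$ and $h(t,w)=t+\varphi(t,w)$, with $(X_1,W)$ uniform on $[0,b]\times[0,1]^{d_w}$.

PART (b). Let $m=\lfloor\sqrt n/2\rfloor$ and

$$G_\omega(x)=\frac1{2m}\sum_{j=1}^m\big[(\tfrac12+\omega_j)x_{2j-1}+(\tfrac32-\omega_j)x_{2j}\big].$$

Let $X_{2j-1}=-X_{2j}=\pm b$, with independent fair signs. Assouad's lemma applies with $\Delta=b/m$.

PART (c). We build a tree with many disjoint groups of inputs, each of which can be given a large share.

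Choose $\gamma_1\in(\gamma,R^{\kappa/2})$. By (6), choose $\theta$ so that $\pi_1\ge\pi_0^{1/\gamma_1}$. For a chain of $T$ links put $J=\lfloor\pi_0^{-T}\rfloor$, so that $\pi_1^T\ge(2J)^{-1/\gamma_1}$. Fix $T$ so large that $J\ge2$ and $\pi_1^T/e\ge2J^{-1/\gamma}$.

Define trees $\mathcal B_{J+1},\ldots,\mathcal B_1$ in turn. The tree $\mathcal B_{J+1}$ is a single leaf. The tree $\mathcal B_i$ is a chain, said to be of stage $i$. Its innermost input is a leaf called a *port of type $i$*, and its side inputs are separate copies of $\mathcal B_{i+1}$.

*Setting $i$* of $\mathcal B_1$ activates all chains of stage $i$. It gives every leaf below a side input of such a chain the value, $-b$ or $b$, required of that input. It gives all other leaves the value zero. Each chain of stage $i$ then has output zero. So the chains of earlier stages have all inputs zero and keep their base shares. The root and the ports of type $i$ have value zero, and these ports have total share

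$$(1-\pi_0^T)^{i-1}\pi_1^T\ge\pi_1^T/e\ge2J^{-1/\gamma}.$$

Next iterate the construction. Let $\mathcal B^{(1)}=\mathcal B_1$, and obtain $\mathcal B^{(k)}$ by replacing every port of $\mathcal B_1$ with a copy of $\mathcal B^{(k-1)}$. The ports of $\mathcal B^{(k)}$ have types $\iota=(i_1,\ldots,i_k)$, of which there are $m=J^k$. Setting $\iota$ uses setting $i_1$ in the top copy, and setting $(i_2,\ldots,i_k)$ in the copies attached at ports of type $i_1$. In every other attached copy, all leaves receive the value required of its root. The root and the ports of type $\iota$ again have value zero, and these ports have total share at least $2^km^{-1/\gamma}$. The depth is at most $2TJk$, and there are at most $C^k$ leaves.

Finally, replace each port of type $\iota$ with a Cobb-Douglas nest of two new leaves, with weights $\frac12\pm\omega_\iota\eta_\iota$. Here $\omega_\iota\in\{0,1\}$, and $\eta_\iota\in(0,1/(4k)]$ is chosen below. Give every leaf its own coordinate. Let $x^\iota\in[-b,b]^d$ follow setting $\iota$, with the values $(b,-b)$ below each port of type $\iota$. Below any other port, both leaves take that port's value.

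At $x^\iota$ the ports of type $\iota$ have value $2b\omega_\iota\eta_\iota$, and no other port depends on $\omega$. Hence $G_\omega(x^\iota)=\phi_\iota(\omega_\iota\eta_\iota)$ for a continuous function $\phi_\iota$ with $\phi_\iota(0)=0$.

Raising these ports by $t\le b/(2k)$ raises each node by between $0$ and $t$. By (3), each log share changes by at most $\kappa t$. So the total share of these ports, which is the derivative of the root with respect to $t$, stays above $e^{-\kappa bTJ}2^km^{-1/\gamma}$. Therefore

$$\phi_\iota\Big(\frac1{4k}\Big)\ge\frac b{2k}\,e^{-\kappa bTJ}\,2^km^{-1/\gamma}\ge c_1m^{-1/\gamma},\qquad c_1=be^{-\kappa bTJ}.$$

Choose $\eta_\iota$ so that $\phi_\iota(\eta_\iota)=c_1m^{-1/\gamma}$.

Let $X$ be uniform on the $m$ points $x^\iota$, and let $k$ be the smallest integer with $m\ge n^{\gamma/(2+\gamma)}$. Assouad's lemma applies with $\Delta^2=c_1^2m^{-1-2/\gamma}$. It gives risk at least $cm^{-2/\gamma}\ge cn^{-2/(2+\gamma)}$. The number of leaves is at most $n^a$ for a constant $a$. ■

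### A.3 Lemmas

We use the notation of Section A.1. In Lemmas 1 and 2 the technology and $x\in[-b,b]^d$ are arbitrary.

LEMMA 1. *For $t,t'\in[0,1]$ we have $\|G^t-G^{t'}\|\le C|t-t'|$. There is a constant $e_0\in(0,1]$ such that, for large $n$, the system $(\widetilde s_v(y_{v\cdot}))_v$ is regular whenever $\|y-G^t\|\le e_0$.*

LEMMA 2. *For large $n$, (17) holds whenever $\|y-G^t\|\le e_0$.*

LEMMA 3. *Let $A\ge1$ and $\mathcal U,\mathcal V\subset[-A,A]^n$. Let $\mathcal M$ be the set of vectors $(Ee^{U_i}V_i)_{i\le n}$, where $(U,V)$ is any finitely supported random element of $\mathcal U\times\mathcal V$ with $\max_iEe^{qU_i}\le C$. Then*

$$\operatorname{ent}(\mathcal M)\le CA^{\gamma_1}(\log n)\{\operatorname{ent}(\mathcal U)+\operatorname{ent}(\mathcal V)\}.$$

PROOF OF LEMMA 1. Let $s=s^t$ be the true share system at $tx$, and let $L$ be its likelihood ratio relative to $\alpha$. Choose $\Gamma\in(\gamma^*,q')$ and $q_1\in(q,\Gamma/(\Gamma-1))$. Apply Theorem 1 to the subtree at $v$, the points $tx$ and $0$, and the set $\{L>\lambda\}$. With probabilities taken under $\alpha$, this gives

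$$\lambda\Pr(L>\lambda)\le C\Pr(L>\lambda)^{1/\Gamma}.$$

So $\Pr(L>\lambda)\le C\lambda^{-\Gamma/(\Gamma-1)}$. The same argument applies with the two points exchanged. Hence

$$E_v^\alpha L^{q_1}=E_v^sL^{q_1-1}\le C,\qquad E_v^sL^{-q_1}\le C.\tag{19}$$

In particular $s$ is regular.

The field $\dot G=dG^t/dt$ is a martingale along the path under $s$, and is bounded by $b$. The sum of its conditional variances therefore has mean at most $b^2$. By (13), these variances are comparable to $\operatorname{var}_u(\dot G)$. By (10), $\|\dot G\|\le C$. Integrating in $t$ proves the first claim.

For the second claim, let $e=G^t-y$ and $\chi_u=\sum_j(\widetilde s_{uj}-s_{uj})^2/s_{uj}$, where $\widetilde s_u$ is evaluated at $y_{u\cdot}$ and $s_u$ at $G^t_{u\cdot}$. By (3) and (13), moving from $G^t_{u\cdot}$ to $y_{u\cdot}$ changes the logarithm of the $j$th true share by at most $C\sum_l\alpha_{ul}|e_{uj}-e_{ul}|$. Adding the rounding error from (13) gives

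$$\chi_u\le C\{\operatorname{var}_u(e)+\tau^2m_u\}.$$

By (10) and (12), $[\chi]_s\le C(e_0^2+\tau^2\log d)$.

Let $Z$ be the likelihood ratio of $\widetilde s$ relative to $s$, and fix a real number $\mu$. The ratios $\widetilde s_{uj}/s_{uj}$ lie in $[c,C]$ and have mean one under $s_u$. Taylor's theorem gives

$$k_u:=\sum_js_{uj}(\widetilde s_{uj}/s_{uj})^{2\mu}\le1+C_\mu\chi_u.$$

The variable $Z^{2\mu}/\prod_uk_u$ has mean one under $s$. By the Cauchy-Schwarz inequality and (9),

$$(E_v^sZ^\mu)^2\le E_v^s\prod_uk_u\le2,\tag{20}$$

provided that $e_0$ is small and $n$ is large, depending on $\mu$.

Regularity of $\widetilde s$ requires bounds on $E_v^s(L^{q-1}Z^q)$ and $E_v^s(L^{-q}Z^{1-q})$. Since $q<q_1$, both follow from Hölder's inequality, (19), and (20) for two fixed values of $\mu$. ■

PROOF OF LEMMA 2. Let $e=G^t-y$, $z=\|e\|$ and $e^+=G^t-y^+$. By (15), $e^+$ vanishes at the leaves and

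$$e_v^+=\widetilde s_v\cdot e^+_{v\cdot}+D_v,\qquad D_v=N_v(G^t_{v\cdot})-N_v(y_{v\cdot})-\widetilde s_v\cdot e_{v\cdot}.$$

Taylor's theorem, (3) and (13) give $|D_v|\le C\{\operatorname{var}_v(e)+\tau m_vz\}$. Put $\overline D=[\,|D|\,]_{\widetilde s}$. Lemma 1, (10) and (12) give

$$\overline D\le C(z^2+n^{-\epsilon/K}z).$$

Since $e_v^+=E_v^{\widetilde s}\sum_uD_u$, we have $\max_v|e_v^+|\le\overline D$.

The variance of $e^+_{u\cdot}$ under $\widetilde s_u$ is

$$\sum_j\widetilde s_{uj}(e^+_{uj})^2-(e_u^+-D_u)^2\le\Big\{\sum_j\widetilde s_{uj}(e^+_{uj})^2-(e_u^+)^2\Big\}+2\overline D|D_u|.$$

Sum this along the path and apply $E_v^{\widetilde s}$. The terms in braces telescope to $-(e_v^+)^2$, so the result is at most $2\overline D^2$. By (13) and (10), $[\operatorname{var}(e^+)]_\alpha\le C\overline D^2$. Thus $\|e^+\|\le C\overline D$.

It remains to bound the effect of truncation. Since $|o_u|\le Cm_u$, (11) gives $|V|\le C(1+\Lambda)$. There are at most $d$ paths, and each has probability $e^{-\Lambda}$ under $\alpha$. Hence

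$$E_v^\alpha\big(|V|^{q'}1\{\Lambda>(2q'+2)\ell\}\big)\le Cd\,e^{-(q'+1)\ell}\le C(nd)^{-q'}.$$

Hölder's inequality and regularity give $|(\mathcal T_ty)_v-y_v^+|\le C/(nd)$. By (12), $\|\mathcal T_ty-y^+\|\le C/n$. ■

PROOF OF LEMMA 3. We apply Maurey's sampling argument (Pisier 1981) at each scale, as is done for convex hulls by Carl, Kyrezi, and Pajor (1999). Write $H=\operatorname{ent}(\mathcal U)+\operatorname{ent}(\mathcal V)$.

For $j\ge0$, let $U^j$ and $V^j$ be nearest points to $U$ and $V$ in fixed minimal covers of radius $2^{-j}$. Let $F^j=e^{U^j}V^j$ coordinatewise, $F^{-1}=0$, and $\Delta^j=F^j-F^{j-1}$. Then

$$|F_i^j-e^{U_i}V_i|\le CA2^{-j}e^{U_i}.$$

So each coordinate of $\Delta^j$ has $L_q$ norm at most $CA2^{-j}$. Moreover, $\Delta^j$ takes values in a set of log cardinality at most $2H2^{j\gamma_1}$, and this set does not depend on the distribution of $(U,V)$.

The inequality of von Bahr and Esseen (1965) states that $E|\sum_i\xi_i|^q\le2\sum_iE|\xi_i|^q$ for independent centered variables and $1\le q\le2$. So, in each coordinate, the average of $k$ independent copies of $\Delta^j$ is within $CA2^{-j}k^{-1/q'}$ of its mean with probability at least $7/8$. By Hoeffding's inequality, the coordinatewise median of $\lceil C\log n\rceil$ independent averages has this accuracy in all $n$ coordinates with positive probability. Thus $E\Delta^j$ is within $CA2^{-j}k^{-1/q'}$ of a fixed set with log cardinality at most $CkH2^{j\gamma_1}\log n$.

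Fix $\beta\in(q',\gamma_1)$ and an integer $J\ge0$. Use $k=\lceil2^{\beta(J-j)}\rceil$ at scale $j\le J$, and add the approximations. The total error is at most

$$CA2^{-J}+CA\sum_{j\le J}2^{-j}2^{-(J-j)\beta/q'}\le CA2^{-J}.$$

The total log cardinality is at most

$$CH\log n\sum_{j\le J}2^{\beta(J-j)+j\gamma_1}\le CH2^{J\gamma_1}\log n.$$

Given $\eta\in(0,1]$, take the smallest $J$ for which the error bound is at most $\eta$. ■
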